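# Optimal Locally Private Mean Estimation: Explicit, Unbiased, and in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private mean estimation, each of $n$ users holds a unit vector in $\mathbb R^d$ and sends one $\varepsilon$-differentially private message, from which a server estimates the average. The smallest error of an unbiased protocol is attained by PrivUnit, whose message consists of $d$ real numbers. Published protocols that match this error, including its leading constant, with $O(\varepsilon+\log d)$ bits take time exponential in $\varepsilon$. They also need cryptography or a long shared random string. The fast protocols either lose a constant factor in error, or are biased and send more bits.

We show that none of these costs is necessary. For every fixed $\gamma>0$ and all $0<\varepsilon\le d$, we give an explicit, exactly unbiased protocol whose error is within a factor $1+\gamma$ of optimal. It sends $O(\varepsilon+\log d)$ bits and uses no shared randomness or hardness assumption. A user runs in expected time $O(d\log d)$, regardless of $\varepsilon$, and the server runs in time $O(n(1+\varepsilon))+d^{1+o(1)}$.

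The construction composes Hadamard transforms whose signs come from a seed of $o(\log d)$ bits, which reduces the problem to constant dimension at the price of a small bias. We then give a general method that removes such a bias exactly, without changing the message length or the privacy guarantee.

## 1 Introduction

Averaging vectors under local differential privacy (LDP) is a basic step in private federated learning, where the vectors are gradients or model updates. For $\varepsilon\le d$, the optimal mean squared error has order $d/(n\min\{\varepsilon,\varepsilon^2\})$ [4, 7, 8]. Its constant matters, since doubling the error doubles the number of users needed. Asi, Feldman and Talwar [2] proved that a suitably tuned PrivUnit [4] has the smallest error among unbiased non-interactive protocols. We denote its error for one user by $\mathrm{OPT}(d,\varepsilon)$.

PrivUnit sends a full vector, and much work has gone into shortening the message. SQKR [5] is fast and has error of the optimal order, but with a worse constant; see also the recent subsampling scheme of [15]. Feldman and Talwar [10] keep the constant with $O(\varepsilon+\log d)$ bits. They assume a strong cryptographic pseudorandom generator, and a user spends time about $e^\varepsilon d$. Shah et al. [18] and Isik et al. [14] replace the generator by shared random vectors or rotations. Their encoders also search a codebook of size exponential in $\varepsilon$, and [18] leaves open how much shared randomness is required.

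The closest work is FastProjUnit, by Asi, Feldman, Nelson, Nguyen and Talwar [1]. They ask for optimal error, short messages, a fast client and a fast server at the same time. They obtain client time $O(d\log d)$ with $O(\varepsilon\log^2 d)$ bits. Their estimate is biased, so its error bound has a term that does not decrease with $n$. A nearly unbiased variant needs messages that grow with $n$, and their fast server needs a random transform shared by all users.

This leaves a computational question open. Can an efficient protocol be exactly unbiased and have nearly optimal error with $O(\varepsilon+\log d)$ bits, without shared randomness or unproven assumptions? This order of message length is necessary. The decoded vectors must span $\mathbb R^d$, which takes $\log d$ bits, and error $O(d/\varepsilon)$ takes $\Omega(\varepsilon)$ bits [5].

We answer the question positively. Our message consists of a uniformly random *seed*, independent of the input, and a *payload*. Throughout, $\log$ has base 2.

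**Theorem 1 (Main result).** *Let $\gamma\in(0,1/2)$, $d\ge3$, $0<\varepsilon\le d$, and $\Delta=\sqrt{\log d}\cdot\log(\gamma^{-1}\log d)$. There is an explicit, unbiased, $\varepsilon$-LDP randomizer with error at most $(1+\gamma)\,\mathrm{OPT}(d,\varepsilon)$ such that:*

1. *a user runs in expected time at most $C\,d\log d$;*
2. *the server averages $n$ messages in time at most $C\big(n(1+\varepsilon)+d\,2^{O(\Delta)}\big)$;*
3. *the seed has at most $\log d+O(\Delta)+C$ bits, and the payload has at most $(1+\gamma)\,\varepsilon\log e+O(\log(1/\gamma))$ bits.*

*Here $C\le\min\{2^{\mathrm{poly}(1/\gamma)},\ \mathrm{poly}(e^\varepsilon/\gamma)\}$.*

For example, take $\gamma=(\log\log d)^{-c}$ with a small constant $c>0$. The error is then $(1+o(1))\,\mathrm{OPT}$, the whole message has $(1+o(1))(\log d+\varepsilon\log e)$ bits, and the client time is $d(\log d)^{1+o(1)}$. If each user shares a seed with the server, only the payload is sent.

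The proof has three parts, and the first two do not involve privacy.

- **Flattening with a short seed (Section 3).** A composition of Hadamard transforms spreads any vector almost evenly over blocks of constant size. It uses $o(\log d)$ random bits and $O(d\log d)$ time. There are so few transforms that the server can invert each one just once.
- **Exact removal of bias (Section 4).** Any bounded randomizer with uniformly small bias becomes exactly unbiased after its *input* is suitably randomized and its output is slightly rescaled.
- **The protocol (Section 5).** Privatizing some of the flattened blocks with one small codebook gives small bias and nearly optimal error, over the whole range $\varepsilon\le d$.

| Protocol | Error | Exactly unbiased | Bits | Client | Server | Needs |
|---|---|---|---|---|---|---|
| PrivUnit [2, 4] | OPT | yes | $d$ reals | $d$ | $nd$ | none |
| SQKR [5] | $O(\mathrm{OPT})$ | yes | $\varepsilon\log d$ | $d\log^2d$ | $n\varepsilon\log d+d\log^2d$ | Kashin frame |
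| Compressed PrivUnit [10] | $\approx$ OPT | no | $\varepsilon+\log d$ | $e^\varepsilon d$ | $nd\log d$ | cryptography |
| MMRC [18] | $\approx$ OPT | yes | $\varepsilon$ | $e^{\Theta(\varepsilon)}d$ | $nd$ | shared vectors |
| Correlated FastProjUnit [1] | $\approx$ OPT + bias | no | $\varepsilon\log^2d$ | $d\log d$ | $n\log^3d+n\varepsilon\log d+d\log d$ | shared transform |
| **Theorem 1 (new)** | $\approx$ OPT | yes | $\varepsilon+\log d$ | $d\log d$ | $n\varepsilon+d^{1+o(1)}$ | none |

*Table 1: Guarantees for $\varepsilon\ge1$. The symbol $\approx$ means within a factor $1+\gamma$ for any fixed $\gamma>0$. Constant factors in bits and time are omitted. Most earlier entries are taken from [1, Table 1] and [18].*

## 2 Notation and definitions

**Randomizers.** A user with input $x$ on the unit sphere $\mathbb S^{d-1}$ draws a uniform seed $\sigma$ and then uses private coins to draw a payload $Z$. The server decodes a vector $\hat x(\sigma,Z)$. The randomizer is *$\varepsilon$-LDP* if
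$$\Pr[Z\in E\mid x,\sigma]\le e^\varepsilon\Pr[Z\in E\mid x',\sigma]$$
for all $x,x',\sigma$ and all events $E$. It is *unbiased* if $\mathbb E\hat x=x$ for every $x$.

**Error.** The error of a randomizer is $\sup_x\mathbb E\|\hat x-x\|^2$, in the Euclidean norm. Averaging $n$ independent unbiased reports divides this bound by $n$. The quantity $\mathrm{OPT}(d,\varepsilon)$ is the least error of an unbiased $\varepsilon$-LDP randomizer, with no limit on time, seed or payload.

**Blocks and mass.** We view $y\in\mathbb R^A\otimes\mathbb R^K$ as $A$ blocks $y_a\in\mathbb R^K$. The *mass distribution* of a unit vector picks a coordinate with probability equal to its square. We write $\mathrm{TV}(P)$ for the total variation distance from a distribution $P$ on a finite set to the uniform distribution.

**Computation.** We use unit-cost real arithmetic, words of $O(\log(nd))$ bits, and coins of any given bias. As with PrivUnit, some one-dimensional integrals and quantiles that depend only on the parameters are precomputed. *Explicit* means that the encoder and decoder are specified deterministically from $(d,\varepsilon,\gamma)$, with no random setup.

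## 3 Composing Hadamard transforms with a short seed

We need a small family of rotations that gives the blocks of any vector nearly equal norms. Indyk [13] built such maps from mutually unbiased bases and extractors, and Fawzi, Hayden and Sen [9] gave unitary versions. Their seeds are shorter than ours. We give an elementary variant that runs in $O(d\log d)$ time. It uses the leftover hash lemma [12] with one hash function for many parts of the index, as in extraction from block sources [6, 19].

Let $q=2^c$. A *digit* is a string of $4c$ bits, identified $\mathbb F_2$-linearly with an element of $\mathbb F_{q^2}^2$ and with an element of $\mathbb F_q^4$. Let $H$ be the orthogonal $q^4\times q^4$ Walsh–Hadamard matrix. For $\alpha\in\mathbb F_{q^2}$ and $h\in\mathbb F_q^3$, define
$$W_\alpha=H\,\mathrm{diag}\big((-1)^{\mathrm{Tr}(\alpha\xi\zeta)}\big)_{(\xi,\zeta)\in\mathbb F_{q^2}^2},\qquad \phi_h(i_0,i_1,i_2,i_3)=i_0+h_1i_1+h_2i_2+h_3i_3,$$
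where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Replacing $i_0$ by $\phi_h(i)$ is a permutation of the digits. For uniform $h$, two distinct digits collide under $\phi_h$ with probability at most $1/q$.

**Lemma 1 (Flattening one digit).** *Let $\alpha$ be uniform in a fixed set of $t$ elements of $\mathbb F_{q^2}$, and let $h$ be independent and uniform. For a unit vector $z\in\mathbb R^{q^4}\otimes\mathbb R^M$, let $P_\alpha(i)=\|((W_\alpha\otimes I_M)z)_i\|^2$. Then*
$$\mathbb E_{\alpha,h}\,\mathrm{TV}\big(\phi_h(P_\alpha)\big)\le 2/t+q^{-1/2}.$$

*Proof.* For $\alpha\ne\alpha'$, each entry of $W_\alpha W_{\alpha'}^\top$ has the form
$$q^{-4}\sum_{\xi,\zeta}(-1)^{\mathrm{Tr}((\alpha+\alpha')\xi\zeta)+l_1(\xi)+l_2(\zeta)}$$
for linear forms $l_1,l_2$. The sum over $\zeta$ vanishes for all but one $\xi$, so the entry is $\pm q^{-2}$.

Given a set $E$ of pairs $(\alpha,i)$, collect row $i$ of $W_\alpha$ for each pair. The Gram matrix of these rows has unit diagonal and off-diagonal entries of magnitude at most $q^{-2}$. Hence
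$$\sum_{(\alpha,i)\in E}P_\alpha(i)\le1+|E|/q^2.$$
Let $E$ consist of the *heavy* pairs, those with $P_\alpha(i)>2/q^2$. The inequality forces $|E|\le q^2$, so their total mass is at most 2. On average over $\alpha$, they contribute at most $2/t$ to the distance.

Now fix $\alpha$. Let $\omega\le 1$ be the mass of the remaining digits, and let $N_y$ be the part of it hashed to $y\in\mathbb F_q$. The collision bound gives $\mathbb E_h\sum_yN_y^2\le2/q^2+\omega^2/q$. Therefore $\mathbb E_h\sum_y(N_y-\omega/q)^2\le2/q^2$, and Cauchy–Schwarz gives $\frac12\mathbb E_h\sum_y|N_y-\omega/q|\le q^{-1/2}$. ∎

For an accuracy $\delta\in(0,1/2)$, put $Q=2^{\lceil8\log(100/\delta)\rceil}=\mathrm{poly}(1/\delta)$.

**Theorem 2 (Flattening).** *Let $A$ be a power of two, let $K$ be a multiple of $Q$, and let $d'=AK$. There are explicit orthogonal $d'\times d'$ matrices $U_s$, indexed by strings $s$ of $O(\sqrt{\log d'}\,\log(\delta^{-1}\log d'))$ bits, such that for every $x\in\mathbb R^{d'}$,*
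$$(1-\delta)\|x\|\ \le\ \mathbb E_s\,\frac1{\sqrt A}\sum_{a}\|(U_sx)_a\|\ \le\ \|x\|.\tag{1}$$
*Both $U_s$ and $U_s^\top$ can be applied in time $O(d'\log d')+\mathrm{poly}(1/\delta)\,d'$.*

**Proof intuition.** Split the coordinate index into about $\sqrt{\log d'}$ digits. Each digit gets its own $\alpha$, which is cheap because $t$ is small. All digits share one $h$. This is valid because hashing only relabels coordinates, so the conditional mass of the next digit does not depend on $h$. One round makes a constant fraction of the index bits nearly uniform, and we repeat on the rest. The full proof is in Appendix A.

## 4 Removing a small bias exactly

Suppose that a randomizer has mean $\mu(x)$ close to $x$. We would like to encode the residual $x-\mu(x)$ as well, then the residual of that, and so on, as in the algorithm for Kashin representations [16]. Sending one random term of this series, as in randomized truncation [17], keeps the message short.

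The difficulty is that $\mu(x)$ is an average over all seeds, which is too expensive to compute. A sample average estimates the residual without bias, but it is occasionally too long to be a valid input after rescaling. Clipping it would bring the bias back. We resolve this with the following Bernoulli factory.

**Main theorem of [11] (Linear Bernoulli factory).** *Let $\Gamma>1$ and $\eta\in(0,1)$. There is an algorithm that, given independent flips of a coin with unknown heads probability $p\le(1-\eta)/\Gamma$, outputs heads with probability exactly $\Gamma p$. It uses at most $9.5\,\Gamma/\eta$ flips in expectation.*

**Theorem 3 (Exact debiasing).** *Let $0<\beta\le1/8$ and $R\ge1$. Suppose that $\|\mu(x)-x\|\le\beta$ for every unit vector $x$. Suppose also that a procedure, given $x$, samples a vector of norm at most $R$ with mean $\mu(x)$. Then, given $x$, one can sample a unit vector $x^*$ with*
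$$\mathbb E\,\mu(x^*)=(1-4\beta)\,x,$$
*using $O(R^3/\beta^3)$ calls to the procedure and vector operations in expectation.*

*Proof.* Put $\rho=4\beta$. We first sample a unit vector $x^+$ with
$$\mathbb E\,x^+=(x-\mu(x))/\rho.\tag{2}$$
Let $V$ be $x$ minus the average of $\lceil R^2/\beta^2\rceil$ independent samples. Then
$$\mathbb EV=x-\mu(x),\qquad\|V\|\le2R,\qquad\mathbb E\|V\|\le\|\mathbb EV\|+\beta\le\rho/2.$$
A *trial* draws a fresh $V$ and succeeds with probability $\|V\|/(2R)$. Its overall success probability is $p=\mathbb E\|V\|/(2R)$. With $\Gamma=2R/\rho$ we have $\Gamma p\le1/2$, so the factory turns trials into a coin of bias $\Gamma p$.

If this coin shows tails, let $x^+=\pm e_1$ with a uniform sign. If it shows heads, run fresh trials until one succeeds, and let $x^+=V/\|V\|$ for that trial. Conditioned on success, $V/\|V\|$ has mean $\mathbb EV/(2Rp)$. Multiplying by $\Gamma p$ proves (2). If $p=0$, both sides of (2) vanish. The expected number of trials is at most $19\Gamma$ for the factory and $\Gamma p\cdot p^{-1}=\Gamma$ afterwards.

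Now draw an independent $J$ with $\Pr[J=j]=(1-\rho)\rho^j$ for $j\ge0$, so that $\mathbb EJ\le1$. Set $x_0=x$ and $x_{j+1}=x_j^+$, and output $x^*=x_J$. By (2), $\mathbb E\mu(x_j)=\mathbb Ex_j-\rho\,\mathbb Ex_{j+1}$. The series telescopes:
$$\mathbb E\mu(x^*)=(1-\rho)\sum_{j\ge0}\big(\rho^j\,\mathbb Ex_j-\rho^{j+1}\,\mathbb Ex_{j+1}\big)=(1-\rho)x.\qquad∎$$

## 5 Applying the two results to private mean estimation

From here on, $\delta$ is smaller than a sufficiently small absolute constant.

### 5.1 The optimal error and the choice of blocks

Let $X$ be uniform on $\mathbb S^{d-1}$. Define $\kappa_d(\varepsilon)$ as the unique solution in $(0,1)$ of
$$\kappa=(e^\varepsilon-1)\,\mathbb E(X_1-\kappa)_+.\tag{3}$$
Call a random variable $w$ an *$\varepsilon$-weight* if $\mathbb Ew=1$ and $w_0\le w\le e^\varepsilon w_0$ for some constant $w_0$. It may depend on $X$ and on further randomness. Part (b) below is a form of the optimality of PrivUnit [2].

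**Lemma 2.** *For $d\ge3$ and $\varepsilon>0$:*

- *(a) $\kappa_d(\varepsilon)$ is the maximum of $\mathbb E[wX_1]$ over $\varepsilon$-weights $w$;*
- *(b) $\mathrm{OPT}(d,\varepsilon)=\kappa_d(\varepsilon)^{-2}-1$;*
- *(c) $\kappa_d(\varepsilon)^2\le1-e^{-2\varepsilon/(d-1)}$.*

Our user reports on $m$ of the $A$ blocks and spends $\varepsilon'=\varepsilon/m$ on each. Projecting before privatizing appears in [1], and splitting the budget appears in [10]. The next lemma shows that doing both loses almost nothing, even with $K$ and $\varepsilon'$ bounded in terms of $\delta$ alone.

**Lemma 3 (Bounded blocks suffice).** *For $d\ge3$ and $0<\varepsilon\le d$, there are a power of two $A$ and integers $K\ge3$ and $1\le m\le A$ such that:*

- *(a) $d\le AK\le2d$, and either $A=1$ or $Q$ divides $K$;*
- *(b) $m\le\max\{1,\delta^2\varepsilon\}$, and both $K$ and $e^{\varepsilon'}$ are at most $\min\{2^{\mathrm{poly}(1/\delta)},\mathrm{poly}(e^\varepsilon/\delta)\}$;*
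- *(c) $\frac mA\,\kappa_K(\varepsilon')^2\ge(1-O(\delta))\,\kappa_d(\varepsilon)^2$.*

**Proof intuition.** For bounded $\varepsilon$, the quantity $d\,\kappa_d(\varepsilon)^2$ hardly depends on $d$, so one block is enough. For large $\varepsilon$, the bound in Lemma 2(c) is nearly attained in a single block, and it depends essentially only on the budget per coordinate. Lemmas 2 and 3 are proved in Appendices B.1 and B.2.

### 5.2 A codebook for one block

Within a block we favor the $\ell$ closest codewords, which is the encoding rule of Isik et al. [14]. Let $Y$ be uniform on $\mathbb S^{K-1}$, let $k$ be the smallest power of two with $k\ge e^{\varepsilon'}/\delta^2$, and set
$$p=\Pr[|Y_1|>\kappa_K(\varepsilon')],\qquad\ell=\lceil kp\rceil\le k,\qquad\theta=\frac{e^{\varepsilon'}-1}{2k+\ell(e^{\varepsilon'}-1)}.$$
For unit vectors $u=(u_1,\dots,u_k)$, let $T_u(y)$ be the sum of the $\ell$ largest values among $|\langle u_i,y\rangle|$. Let $\bar T=\mathbb E\,T_u(e_1)$ for independent uniform $u_i$.

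**Lemma 4 (A finite codebook).** *We have $\theta\bar T\ge(1-2\delta)\,\kappa_K(\varepsilon')$ and $\bar T\ge\ell/(2\sqrt K)$. Moreover, a tuple $u$ of unit vectors can be generated from $O(kK\log(kK/\delta))$ uniform bits so that, for every $y\in\mathbb R^K$,*
$$(1-\delta)\,\bar T\|y\|\le\mathbb E_u\,T_u(y)\le(1+\delta)\,\bar T\|y\|.\tag{4}$$

**Proof intuition.** About $\ell$ of the vectors $\pm u_i$ fall in the cap that PrivUnit favors, so the best $\ell$ do nearly as well as that cap. See Appendix B.3.

### 5.3 A nearly unbiased randomizer

Let $d'=AK$. The seed consists of a string $s$ from Theorem 2, a codebook $u$ from Lemma 4, and a uniform $a_0\in\mathbb Z_A$. If $A=1$, we take $U_s=I$, which also satisfies (1). On input $x\in\mathbb S^{d'-1}$, the *base randomizer* works as follows.

1. Compute $y=U_sx$.
2. For each block $a$, mark the $\ell$ items among the $2k$ items $\pm u_1,\dots,\pm u_k$ that have the largest inner product with $y_a$. Break ties in a fixed order.
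3. For each $a\in\{a_0,\dots,a_0+m-1\}$ modulo $A$, independently draw an item $z_a$. Marked items have weight $e^{\varepsilon'}$ and the others have weight 1. The payload lists the $m$ chosen items.

The decoder sets $z_a=0$ for the other blocks and outputs
$$v=\frac{\sqrt A}{m\,\theta\bar T}\;U_s^\top(z_a)_a.$$

We bound the bias by convexity. Ben-Basat et al. [3, Theorem 3] use this type of argument for the sign quantizer after two randomized Hadamard transforms.

**Lemma 5 (Small bias).** *Let $\mu(x)=\mathbb Ev$. Then $\|\mu(x)-x\|\le3\sqrt\delta$ for every unit vector $x$. Moreover, $\mu_{s,u}(x)=\mathbb E[v\mid s,u]$ has norm at most $2\sqrt K$ and can be computed in time $\mathrm{poly}(kK/\delta)\,d'\log d'$.*

*Proof.* Let $S_a$ be the sum of the marked items of block $a$. The $2k$ items sum to zero, so a drawn item has mean $\theta S_a$. Each block is reported with probability $m/A$. Hence
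$$\mu_{s,u}(x)=\frac1{\sqrt A\,\bar T}\;U_s^\top(S_a)_a.$$
This formula gives the running time. Since $\|S_a\|\le\ell$, it also gives $\|\mu_{s,u}(x)\|\le\ell/\bar T\le2\sqrt K$.

For every $y'\in\mathbb R^K$ we have $\langle S_a,y'\rangle\le T_u(y')$, with equality at $y'=y_a$. Define
$$F(x')=\frac1{\sqrt A\,\bar T}\;\mathbb E_{s,u}\sum_aT_u\big((U_sx')_a\big).$$
Then $\langle\mu(x),x'\rangle\le F(x')$ for all $x'$, with equality at $x'=x$. By (1) and (4),
$$(1-2\delta)\|x'\|\le F(x')\le(1+\delta)\|x'\|.$$
Thus $\|\mu(x)\|\le1+\delta$ and $\langle\mu(x),x\rangle\ge1-2\delta$. It follows that
$$\|\mu(x)-x\|^2\le(1+\delta)^2-2(1-2\delta)+1\le7\delta.\qquad∎$$

### 5.4 Proof of Theorem 1

The user pads $x$ with zeros to dimension $d'$ and computes $x^*$ by Theorem 3, with $\beta=3\sqrt\delta$ and $R=2\sqrt K$. The required samples are the vectors $\mu_{s,u}$ for fresh private pairs $(s,u)$, which are never sent. The user then runs the base randomizer on $x^*$ with an independent seed. The estimate $\hat x$ consists of the first $d$ coordinates of $v/(1-4\beta)$.

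**Privacy.** Put $N=2k+\ell(e^{\varepsilon'}-1)$. For every seed and every input to the base randomizer, each payload has probability in $[N^{-m},e^\varepsilon N^{-m}]$. Averaging over $x^*$ preserves this interval.

**Unbiasedness.** By Theorem 3, $\mathbb Ev=\mathbb E\mu(x^*)=(1-4\beta)x$. Hence $\mathbb E\hat x=x$.

**Error.** We always have $\|v\|^2=A/(m\theta^2\bar T^2)$. Lemmas 3(c) and 4 give
$$\mathbb E\|\hat x-x\|^2=\mathbb E\|\hat x\|^2-1\le\big(1+O(\sqrt\delta)\big)\,\kappa_d(\varepsilon)^{-2}-1.$$
Since $\varepsilon\le d$ and $d\ge3$, Lemma 2(c) gives $1-\kappa_d(\varepsilon)^2\ge e^{-3}$. By Lemma 2(b), $\kappa_d(\varepsilon)^{-2}\le e^3\,\mathrm{OPT}$. The error is therefore at most $(1+O(\sqrt\delta))\,\mathrm{OPT}$. We take $\delta$ to be a small constant times $\gamma^2$. By Lemma 3(b), every factor $\mathrm{poly}(kK/\delta)$ then satisfies the bound claimed for $C$.

**Length.** The seed uses $\log A\le\log d$ bits for $a_0$, $O(\Delta)$ bits for $s$, and at most $C$ bits for $u$. The payload length is
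$$m\log(2k)\le\varepsilon\log e+m\log(4/\delta^2),$$
and $m\le1+\delta^2\varepsilon$ gives the stated bound.

**Client time.** Theorem 3 makes $\mathrm{poly}(K/\delta)$ expected calls to the procedure of Lemma 5. The total, including the base randomizer, is at most $C\,d\log d$.

**Server time.** The server keeps one accumulator in $\mathbb R^{d'}$ for each of the $2^{O(\Delta)}$ values of $s$. For each message, it reconstructs the $m\le1+\varepsilon$ reported codewords and adds them to the corresponding blocks of that accumulator. At the end, it applies $U_s^\top$ once to each accumulator, sums, and rescales. This takes time at most $C(n(1+\varepsilon)+d\,2^{O(\Delta)})$. ∎

## 6 Conclusion

The error of PrivUnit can be matched up to any fixed factor $1+\gamma$ by an explicit, exactly unbiased protocol with $O(\varepsilon+\log d)$-bit messages and near-linear running times. Neither cryptography nor shared randomness is needed. The debiasing step uses only a bounded sampler of the mean, so it also applies to other structured quantizers with uniformly small bias.

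The result is asymptotic, and three questions remain. First, our constant $C$ is polynomial in $1/\gamma$ for bounded $\varepsilon$ but exponential in general, and a uniformly polynomial bound would be more useful in practice. Second, the client time is random and depends on the input, while the privacy guarantee covers only the message. It would be good to keep exact unbiasedness with a worst-case time bound. Third, the server's term $d\,2^{O(\Delta)}$ exceeds the $d\,\mathrm{polylog}\,d$ that [1] obtains with a shared transform. A fast explicit family of $\mathrm{polylog}\,d$ matrices satisfying (1) would close this gap.

## A Deferred analysis for Section 3

### Proof of Theorem 2

Let $\nu=\log(AQ)$ and write $\mathbb R^{d'}=\mathbb R^{2^\nu}\otimes\mathbb R^{K/Q}$. All our maps are the identity on the last factor. The $\nu$ index bits start out *active*, and each round *freezes* some of them. We use the hybrid inequality
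$$\mathrm{TV}(\Lambda_1,\dots,\Lambda_L)\le\sum_{j}\mathbb E\,\mathrm{TV}(\Lambda_j\mid\Lambda_1,\dots,\Lambda_{j-1}).\tag{5}$$
It follows by replacing $\Lambda_L,\dots,\Lambda_1$, in this order, by independent uniform variables.

**Step 1: One round.** A round with parameters $(c,t,L)$ takes $L$ disjoint digits of $4c$ active bits each. It draws independent $\alpha_1,\dots,\alpha_L$ and a single $h$, as in Lemma 1. It applies $W_{\alpha_j}$ to the tensor factor of digit $j$. It then permutes the coordinates by replacing $i_0$ with $\phi_h(i)$ in each digit, and freezes these $c$ bits of each digit. The round is orthogonal and uses $L\log t+3c$ random bits.

Fix a unit input vector. Let $I_1,\dots,I_L$ be the digits of a sample from the mass distribution just before the permutation, and let $\Lambda_j=\phi_h(I_j)$. Orthogonal maps on later digits do not change the mass of earlier digits. This has two consequences:

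- the pair $(\alpha_j,h)$ is independent of $(\alpha_{<j},I_{<j})$;
- given the whole seed and $I_{<j}$, the law of $I_j$ is the distribution $P_{\alpha_j}$ of Lemma 1, for a unit vector $z$ determined by $(\alpha_{<j},I_{<j})$.

Here $z$ is the normalized slice at $I_{<j}$ after the first $j-1$ transforms. Conditioning on $I_{<j}$ in place of $\Lambda_{<j}$ can only increase the terms of (5), by convexity. Lemma 1 therefore bounds the expected distance of the newly frozen bits from uniform by $L(2/t+2^{-c/2})$.

**Step 2: Several rounds.** Each round uses a fresh seed and is the identity on the bits already frozen. It therefore preserves their mass distribution. Conditioned on the earlier seeds and on the value of those bits, it acts on a fixed normalized slice. By (5), the bounds of Step 1 add over the rounds.

**Step 3: The schedule.** Let $t_0$ be the smallest power of two with $t_0\ge6\nu/\delta$, and let $c_0=\lceil\sqrt\nu\rceil+2\log t_0$. Let $b$ denote the current number of active bits.

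While $b\ge4c_0$, run a round with parameters $(c_0,t_0,\lfloor b/(4c_0)\rfloor)$. Each digit contributes error at most $3/t_0$ and freezes $c_0$ bits. This phase handles at most $\sqrt\nu$ digits in total, so its error is at most $\delta/2$.

Then, while $b>\log Q$, run a round with $c=\lfloor b/4\rfloor$, $t=2^{2c}$ and $L=1$. Since $b$ strictly decreases, the error of this phase is at most
$$\sum_{b>\log Q}3\cdot2^{-(b-3)/8}\le50\,Q^{-1/8}\le\delta/2.$$

**Step 4: The norm bound.** At the end, at least $\log A$ bits are frozen, in positions that do not depend on the seed. Use $\log A$ of them as the block index, and let $U_s$ be the resulting map. For a unit vector $x$, put $P_s(a)=\|(U_sx)_a\|^2$. Steps 2 and 3 give $\mathbb E_s\mathrm{TV}(P_s)\le\delta$. Inequality (1) follows from
$$1\ge\sum_a\sqrt{P_s(a)/A}\ge\sum_a\min\{P_s(a),1/A\}=1-\mathrm{TV}(P_s).$$

**Step 5: Seed length and time.** Every round freezes at least $b/8$ bits, so there are $O(\log\nu)$ rounds. The first phase uses $O(\sqrt\nu\log t_0+c_0\log\nu)$ random bits. The second uses five random bits per frozen bit, hence at most $20c_0$. The total is $O(\sqrt\nu\log(\nu/\delta))$.

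With the fast Hadamard transform, a round takes time $O(d'b)$, and these terms sum to $O(d'\nu)$. The fields, signs and permutations concern digits of at most $4c_0$ bits. They can be tabulated in time $2^{4\sqrt\nu}\mathrm{poly}(\nu/\delta)\le\mathrm{poly}(1/\delta)\,d'$. The transpose undoes the same operations in reverse order. ∎

## B Deferred analysis for Section 5

### B.1 Proof of Lemma 2

Write $\kappa=\kappa_d(\varepsilon)$.

**Step 1: The variational formula.** For an $\varepsilon$-weight $w$, equation (3) and $\mathbb EX_1=0$ give
$$\mathbb E[w(X_1-\kappa)]\le w_0\,\mathbb E(X_1-\kappa)+w_0(e^\varepsilon-1)\,\mathbb E(X_1-\kappa)_+=0.$$
Equality holds when $w=e^\varepsilon w_0$ on $\{X_1>\kappa\}$ and $w=w_0$ elsewhere. This proves (a).

Placing the threshold at 0, or at $\tau\in(0,1)$, gives two bounds for later use. With $P_\tau=\Pr[X_1>\tau]$,
$$\kappa\ge\frac{e^\varepsilon-1}{e^\varepsilon+1}\,\mathbb E|X_1|,\qquad\kappa\ge\tau\cdot\frac{(e^\varepsilon-1)P_\tau}{1+(e^\varepsilon-1)P_\tau}.\tag{6}$$

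**Step 2: The optimal error.** Give the uniform vector $X$ to an unbiased $\varepsilon$-LDP randomizer. For almost every seed and payload, the posterior density of $X$ is an $\varepsilon$-weight. By (a) and rotation invariance, the posterior mean has norm at most $\kappa$. Thus
$$1=\mathbb E\langle X,\hat x\rangle\le\kappa\,(\mathbb E\|\hat x\|^2)^{1/2},$$
and the error is at least $\kappa^{-2}-1$. Conversely, sample a point of the sphere with the optimal density centered at $x$, and divide it by $\kappa$. This randomizer is unbiased and $\varepsilon$-LDP, and it attains the bound.

**Step 3: The upper bound on $\kappa$.** The density of $X_1$ is proportional to $(1-t^2)^{(d-3)/2}$. The substitution $t\mapsto(t-\kappa)/(1-\kappa t)$ shows that
$$G(t)=\Big(\frac{\sqrt{1-\kappa^2}}{1-\kappa t}\Big)^{d-1}\quad\text{satisfies}\quad\mathbb E\,G(X_1)=1.$$
The optimal weight is at most $e^\varepsilon$, and $G$ is convex. By Jensen's inequality,
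$$e^\varepsilon\ge\mathbb E[wG(X_1)]\ge G(\kappa)=(1-\kappa^2)^{-(d-1)/2}.\qquad∎$$

### B.2 Proof of Lemma 3

**Step 1: The block size.** Set $K_0=Qe^{2\varepsilon}/\delta$ if $\varepsilon\le\delta^{-2}$, and $K_0=Q/\delta$ otherwise. If $d<2K_0$, take $A=m=1$ and $K=d$. All claims then hold, using $\varepsilon\le d$ for (b).

Otherwise, let $A\ge2$ be the largest power of two with $A\le d/K_0$. Let $K$ be the smallest multiple of $Q$ with $K\ge d/A$. Then
$$K_0\le K\le3K_0,\qquad d\le AK\le(1+\delta)d,\qquad K<d.$$
This proves (a) and the bound on $K$ in (b).

**Step 2: The case $\varepsilon\le\delta^{-2}$.** Take $m=1$, so (b) holds. Write $X_1=rY_1$, where $r$ is the norm of the first $K$ coordinates of $X$, and $Y$ is uniform on $\mathbb S^{K-1}$ and independent of $r$. Put $r_0=\sqrt{K/d}$. The beta variable $r^2$ has mean $r_0^2$ and variance at most $2K/d^2$. Therefore
$$\mathbb E|r/r_0-1|\le\mathbb E|r^2/r_0^2-1|\le\sqrt{2/K}.$$
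Let $w$ be the optimal weight for $X_1$. Then $0\le w-w_0\le e^\varepsilon-1$, and $\mathbb E[(r-r_0)Y_1]=0$. Lemma 2(a) and the first bound in (6), both in dimension $K$, give
$$\begin{aligned}\kappa_d(\varepsilon)&=r_0\,\mathbb E[wY_1]+\mathbb E[(w-w_0)(r-r_0)Y_1]\\&\le r_0\,\kappa_K(\varepsilon)+(e^\varepsilon-1)\,r_0\sqrt{2/K}\;\mathbb E|Y_1|\\&\le r_0\,\kappa_K(\varepsilon)\big(1+(e^\varepsilon+1)\sqrt{2/K}\big).\end{aligned}$$
The last factor is at most $1+\delta$, because $K\ge8e^{2\varepsilon}/\delta^2$. Since $r_0^2\le(1+\delta)/A$, (c) follows.

**Step 3: One block when $\varepsilon>\delta^{-2}$.** Take $m=\min\{A,\lfloor\delta^2\varepsilon\rfloor\}$, so that $\varepsilon'\ge\delta^{-2}$. If $m<A$, then $\varepsilon'\le2\delta^{-2}\le\delta K$. If $m=A$, then $\varepsilon'\le d/A\le K$. Since $K=\mathrm{poly}(1/\delta)$, (b) holds in both cases.

Let $f(z)=1-e^{-2z}$, which is increasing and concave with $f(0)=0$. Choose $\tau>0$ with $\tau^2=f((1-\delta)\varepsilon'/K)$. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. A cap has at least the area of its flat base, and the sphere $\mathbb S^{K-1}$ has area $K\omega_K\le2K\omega_{K-1}$. Hence
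$$\Pr[Y_1>\tau]\ge\frac{(1-\tau^2)^{(K-1)/2}}{2K}\ge\frac{e^{-(1-\delta)\varepsilon'}}{2K}.$$
For small $\delta$, this gives $(e^{\varepsilon'}-1)\Pr[Y_1>\tau]\ge e^{1/\delta}/(4K)\ge1/\delta$. By the second bound in (6) and concavity,
$$\kappa_K(\varepsilon')^2\ge(1-\delta)^2\tau^2\ge(1-\delta)^3f(\varepsilon'/K).$$

**Step 4: Comparison with dimension $d$.** Since $AK/(d-1)\le(1+\delta)^2$, Lemma 2(c) and concavity give
$$\kappa_d(\varepsilon)^2\le(1+\delta)^2f\big(\varepsilon/(AK)\big).$$
If $m=A$, then $\varepsilon'/K=\varepsilon/(AK)$, and (c) follows from Step 3. If $m<A$, use $\varepsilon'/K\le\delta$ and $2z(1-z)\le f(z)\le2z$ to obtain
$$\frac mA\,f(\varepsilon'/K)\ge(1-\delta)\frac{2\varepsilon}{AK}\ge(1-\delta)\,f\big(\varepsilon/(AK)\big).$$
Together with Step 3, this proves (c). ∎

### B.3 Proof of Lemma 4

Write $\kappa=\kappa_K(\varepsilon')$ and $\lambda=e^{\varepsilon'}-1$.

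**Step 1: The cap is not too small.** For $K\ge3$, the density of $|Y_1|$ is log-concave, and hence so is its survival function. Thus $\Pr[|Y_1|>\kappa+t]\le p\Pr[|Y_1|>t]$ for $t\ge0$. Integrating over $t$ and using (3) and (6),
$$\frac\lambda{\lambda+2}\,\mathbb E|Y_1|\le\kappa=\frac\lambda2\,\mathbb E(|Y_1|-\kappa)_+\le\frac{\lambda p}2\,\mathbb E|Y_1|.$$
So $p\ge2/(\lambda+2)\ge e^{-\varepsilon'}$, and therefore $kp\ge\delta^{-2}$.

**Step 2: The best $\ell$ codewords.** Let $\psi=\mathbb E\big[|Y_1|\ \big|\ |Y_1|>\kappa\big]$. Equation (3) rearranges to $\kappa=\lambda p\psi/(2+\lambda p)$.

Let $B\sim\mathrm{Bin}(k,p)$ count the indices with $|\langle u_i,e_1\rangle|>\kappa$. Given this set of indices, each of the corresponding values has mean $\psi$. Summing the first $\min\{B,\ell\}$ of them gives
$$\bar T\ge\psi\,\mathbb E\min\{B,\ell\}\ge\psi\big(kp-\mathbb E|B-kp|\big)\ge\psi\big(kp-\sqrt{kp}\big)\ge(1-\delta)\psi kp.$$
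Since $\ell\le(1+\delta^2)kp$, we get
$$\theta\bar T\ge\kappa\,\frac{1-\delta}{1+\delta^2}\ge(1-2\delta)\kappa.$$
Also, $\bar T\ge\ell\,\mathbb E|Y_1|$. For a standard Gaussian $g\in\mathbb R^K$, we have $\mathbb E|Y_1|=\mathbb E|g_1|/\mathbb E\|g\|\ge1/(2\sqrt K)$.

**Step 3: Finitely many random bits.** Divide the line into $M$ intervals of equal Gaussian measure, where $M\ge2$ is a power of two. Obtain $\tilde g$ by replacing each coordinate of $g$ with the median of its interval. The vector $\tilde g$ is nonzero and can be generated from $K\log M$ uniform bits.

The bounded intervals have total length $O(\sqrt{\log M})$, and the two unbounded ones contribute $O(1/M)$ to $\mathbb E|\tilde g_1-g_1|$. Hence $\mathbb E\|\tilde g-g\|=O(K/\sqrt M)$. Put $\eta=\delta/(2k\sqrt K)$. We have $\Pr[\|g\|<\eta/4]\le\eta/4$, and therefore
$$\mathbb E\Big\|\frac{\tilde g}{\|\tilde g\|}-\frac g{\|g\|}\Big\|\le\mathbb E\min\Big\{2,\frac{2\|\tilde g-g\|}{\|g\|}\Big\}\le\frac\eta2+\frac8\eta\,\mathbb E\|\tilde g-g\|\le\eta$$
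for some $M=\mathrm{poly}(K/\eta)$.

Take the $u_i$ to be independent copies of $\tilde g/\|\tilde g\|$. The function $T_u(y)$ is $\|y\|$-Lipschitz in each $u_i$, and its mean for uniform codewords is $\bar T\|y\|$. The discretization changes this mean by at most $k\eta\|y\|\le\delta\bar T\|y\|$, which proves (4). ∎
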